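# Sharp Sparsity Bounds for Greedy Approximation with Explicit Feature Maps, without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection builds a sparse model from the explicit features of several kernels. Its standard guarantee multiplies the desired number of features by a condition number, which is typically very large for such features. We ask how many features the ridge-regularized greedy method of Shahrampour and Tarokh must select before it is at least as good as every model with $k$ features, when only the effective dimension $D$ of the combined kernel is known. We show that the worst-case answer over smooth convex losses is
$$
\Theta\left(k+\frac{D\log D}{\log\left(2+D\log D/k\right)}\right).
$$
No condition number, accuracy parameter or count of candidate features appears. The logarithms are necessary: at $k=D$ the method can need order $D\log D/\log\log D$ features, for both the quadratic and the logistic loss. The guarantee relies on the method's use of unnormalized correlations. Normalized correlations and forward selection admit no bound at all, even for $k=D=2$. We also derive an out-of-sample bound with no greedy approximation error, and give a label-independent warm start that removes the logarithms.

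## 1 Introduction

An explicit feature map turns a kernel method into a linear model, and the cost of using that model depends on how many features it keeps. Shahrampour and Tarokh [1] proposed Multi Feature Greedy Approximation (MFGA) to choose them. The method pools the features of several kernels, adds the one with the largest partial derivative of the empirical risk, and refits.

Their analysis uses a bound of Shalev-Shwartz, Srebro and Zhang [2]: about $k(\beta/\mu)\log(1/\epsilon)$ iterations come within $\epsilon$ of the best $k$-feature model, where $\beta$ and $\mu$ measure smoothness and strong convexity. However, the features of a kernel bounded by $B^2$ have squared norms summing to at most $B^2$. Among $M_0$ candidates, one has squared norm at most $B^2/M_0$. With a ridge parameter $\lambda$, this forces
$$
\mu\le\lambda+\beta B^2/M_0 .
$$
For $N$ samples, $\lambda\asymp N^{-1/2}$ and a large pool, the bound therefore asks for at least order $k\sqrt N$ features.

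We ask whether the algorithm really pays this price, and determine what it pays instead. The overhead is additive, and it is governed by the effective dimension $D$. We show that $4k+O(D\log(k+D))$ features always suffice to match the best $k$, and we find the worst case up to absolute constants for every $k$ and $D$.

The reason is a detail of MFGA: it compares partial derivatives without normalizing the features. Along any run, the rescaled derivatives of the selected features form a triangular matrix with diagonal $\pm1$ and all entries in $[-1,1]$. A large eigenvalue of the kernel can then contribute only a factor polynomial in the number of iterations to a determinant, however large that eigenvalue is.

Section 2 sets up the problem and Section 3 states the guarantees. Earlier work is discussed afterwards, in Section 4, and Section 5 compares selection rules. All proofs are in the supplementary material.

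## 2 Problem Formulation

**Preliminaries:** We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. A vector is $k$-sparse if it has at most $k$ nonzero entries. The columns of a matrix $Z$ are $z_j$, and $Z_S$ is the submatrix with columns in $S$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

### 2.1 Regularized Learning with Explicit Features

Let $\{(x_n,y_n)\}_{n=1}^N$ be the training set. Let $K_1,\dots,K_P$ be kernels with explicit features $\phi_{p,m}$, so that $K_p(x,x')=\sum_m\phi_{p,m}(x)\phi_{p,m}(x')$. Fix a probability vector $\nu$, and let $\psi_1,\dots,\psi_{M_0}$ be candidates taken from the weighted features $\sqrt{\nu_p}\,\phi_{p,m}$. For $f_\theta=\sum_j\theta_j\psi_j$, define
$$
\widehat R(\theta)=\frac1N\sum_{n=1}^NL(f_\theta(x_n),y_n),\qquad
F(\theta)=\widehat R(\theta)+\frac\lambda2\|\theta\|^2,\qquad
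F_k=\inf_{\theta\ k\text{-sparse}}F(\theta).
$$
Let $Z$ be the $N\times M_0$ matrix with entries $\psi_j(x_n)/\sqrt N$.

**Definition 1** (effective dimension). For $\lambda>0$ and a set $S$ of candidates, let $\omega_i$ be the eigenvalues of $Z_S^\top Z_S$, and put
$$
D_\lambda(S)=\sum_i\frac{\beta\omega_i}{\beta\omega_i+\lambda},\qquad D_\lambda=D_\lambda([M_0]),
$$
where $\beta$ is the smoothness constant of the loss.

Let $\mathbf K$ be the Gram matrix of $\sum_p\nu_pK_p$. Since $Z_SZ_S^\top\preceq ZZ^\top\preceq\mathbf K/N$, we have $D_\lambda(S)\le D_\lambda$, and $D_\lambda$ is at most the usual effective dimension of $\mathbf K/N$ at level $\lambda/\beta$. That last quantity does not depend on the choice of feature maps. For the quadratic loss, $D_\lambda(S)$ is the number of degrees of freedom of the ridge fit on $S$.

### 2.2 The Greedy Method and Its Feature Complexity

We study MFGA with a quadratic regularizer in place of the norm constraint, as in the experiments of [1].

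> **Algorithm 1** (MFGA with a ridge penalty)
>
> **Initialize:** $S_0=\emptyset$ and $\theta^{(0)}=0$. For $t=1,\dots,M$:
>
> 1. Choose $J_t\in\arg\max_j|\nabla_jF(\theta^{(t-1)})|$.
> 2. Set $S_t=S_{t-1}\cup\{J_t\}$.
> 3. Let $\theta^{(t)}$ minimize $F$ among vectors supported in $S_t$.
>
> **Output:** $\theta^{(M)}$.

We allow $\lambda=0$ where stated, provided the minimizers in step 3 exist.

**Definition 2** (feature complexity). $M^\star(k,D)$ is the least $M$ such that $F(\theta^{(M)})\le F_k$ for every instance with a convex smooth loss, $\lambda>0$ and $D_\lambda\le D$, however ties are broken.

The definition demands an exact comparison with $F_k$ and puts no bound on $\beta/\lambda$. It is therefore not obvious that $M^\star$ is finite.

## 3 Theoretical Guarantees

**Assumption 1.** The loss $L$ is convex and $\beta$-smooth in its first argument.

Fix a $k$-sparse vector $\bar\theta$. For $s\in[M+1]$, denote the gap and the largest derivative before iteration $s$ by
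$$
\Delta_s=F(\theta^{(s-1)})-F(\bar\theta),\qquad g_s=\|\nabla F(\theta^{(s-1)})\|_\infty .
$$
We first bound the total progress of a run that has not yet overtaken $\bar\theta$.

**Lemma 1.** Let Assumption 1 hold, let $\lambda\ge0$, and suppose that $\epsilon=\Delta_{M+1}>0$. Then every $g_s$ is positive, and for all $1\le s_1<\dots<s_{m+1}\le M+1$,
$$
\sum_{i=1}^m\frac{2(\Delta_{s_i}-\Delta_{s_{i+1}})}{g_{s_i}^2}\le b,\qquad\text{where}\quad b=\min\left\{\frac{4k}\lambda,\ \frac{2\|\bar\theta\|_1^2}\epsilon\right\}.
$$

The next result relates the length of such a run to the spectrum. It allows us to discard any number of leading eigenvalues, at a cost that does not depend on their size.

**Theorem 2.** In the setting of Lemma 1, let $\omega_1\ge\dots\ge\omega_M$ be the eigenvalues of $Z_{S_M}^\top Z_{S_M}$. For every integer $0\le h<M$,
$$
\left(\frac{M-h}{b}\right)^{M-h}\le\left(\frac{eM^3}{h^2}\right)^{h}\prod_{i=h+1}^M(\lambda+\beta\omega_i).\tag{1}
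$$
The first factor on the right is $1$ when $h=0$.

Our main result is that (1) gives the right order for all $k$ and $D$.

**Theorem 3.** There are absolute constants $c_1,c_2>0$ such that, for all integers $k\ge1$ and $D\ge2$,
$$
c_1\,\Phi(k,D)\le M^\star(k,D)\le c_2\,\Phi(k,D),\qquad
\Phi(k,D)=k+\frac{D\log D}{\log(2+D\log D/k)} .
$$
The lower bound holds for each of the quadratic and logistic losses, with $N=D$ samples. The candidates can be the features of the linear kernel or the first-order Taylor features of the Gaussian kernel.

Thus $M^\star$ has order $k$ when $k\ge D\log D$, and order $D$ when $k\le D^{0.99}$. One might expect order $k+D$ throughout, but
$$
M^\star(D,D)\asymp \frac{D\log D}{\log\log D}.
$$

Theorem 2 involves only the selected features, so it also gives conditions that can be checked after a run.

**Assumption 2.** $K_p(x,x)\le B^2$ for all $p$ and $x$.

**Corollary 4.** Let Assumption 1 hold and let $\lambda>0$. Each of the following implies $F(\theta^{(M)})\le F_k$:

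1. $M>4k+(4+6\log M)\,D_\lambda(S_M)$.
2. $M>4k+\log\det\left(I+\frac\beta\lambda Z_{S_M}^\top Z_{S_M}\right)$.
3. Assumption 2 holds and $M>4k+2B\sqrt{k\beta/\lambda}$.

Moreover, $M^\star(k,D)\le4k+O(D\log(k+D))$.

We now turn to the true risk $R(\theta)=\mathbb E\,L(f_\theta(x),y)$. The samples are i.i.d., and $\nu$ and the candidates are fixed in advance.

**Assumption 3.** The loss is $G$-Lipschitz in its first argument, and $L(0,y)$ is integrable.

**Theorem 5.** Let Assumptions 1–3 hold and set $\lambda=GB/(C\sqrt N)$. Let $\theta^\star$ be any coefficient sequence over all the weighted features with $\|\theta^\star\|\le C$. Let $\theta^\star_{[k]}$ keep its $k$ largest entries in absolute value among the candidates. With probability at least $1-\delta$, every $M$ and $k$ with $F(\theta^{(M)})\le F_k$ satisfy
$$
R(\theta^{(M)})-R(\theta^\star)\le
\underbrace{O\!\left(\frac{GBC\,(1+\log(1/\delta))}{\sqrt N}\right)}_{\text{estimation error}}
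+\underbrace{GB\,\|\theta^\star-\theta^\star_{[k]}\|}_{\text{spectral error}} .
$$

The bound of [1] has a third term, the approximation error of the greedy method. Here it vanishes once $M$ reaches the threshold of Theorem 3 or Corollary 4. We also need no hypothesis that the iterates stay inside a ball.

**Remark 1.** Suppose the inputs lie in the ball of radius $\rho$ of a $d_0$-dimensional subspace, and the base kernels are Gaussian with bandwidths at least $\sigma$. Expand the kernels in coordinates of that subspace. Terms of degree below $m$ contribute rank at most $Pm^{d_0}$ to $\mathbf K/N$, and the rest contribute trace at most $(\rho/\sigma)^{2m}/m!$. For $\lambda\asymp N^{-1/2}$, this gives $D_\lambda=O(P\log^{d_0}N)$. The overhead beyond $4k$ is then polylogarithmic for fixed $P$, whatever the ambient dimension and whichever feature maps the algorithm uses.

**Remark 2.** Under the hypothesis of [1] that the norm constraint is never active, the original algorithm is Algorithm 1 with $\lambda=0$. For $h\ge2$ and $M\ge3h\log h$, the quantity $(eM^3/h^2)^{h/(M-h)}$ is bounded, and (1) yields
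$$
\widehat R(\theta^{(M)})-\widehat R(\bar\theta)\le O\!\left(\beta\,\omega_{h+1}\|\bar\theta\|_1^2/M\right)
$$
without strong convexity. We do not analyze runs in which the constraint becomes active.

**Remark 3.** If an iteration adds further features along with $J_t$, the proof of (1) is unchanged. In that case $M$ counts iterations and $S_M$ is replaced by $\{J_1,\dots,J_M\}$.

## 4 Related Literature

**Greedy approximation:** Bounds of the form $k\kappa\log(1/\epsilon)$, for a condition number $\kappa$, go back to Natarajan [3] and to [2]. They also follow from weak submodularity [4]. Zhang [5] obtained $O(k)$ iterations under a restricted isometry condition by treating the comparator's coefficients according to their magnitudes, an idea related to Lemma 1. Axiotis and Sviridenko [6] reached sparsity $O(k\kappa)$ with a different algorithm. Lin, Mirrokni and Woodruff [7] show that a sublinear power of $\kappa$ is unattainable in general, under a small-set expansion hypothesis. Our bounds use a different parameter and stay finite as $\kappa\to\infty$.

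**Sparse ridge regression:** Xie and Deng [8] analyze forward selection for this objective. Additive overheads are known for convex relaxations, with sparsity about $k$ plus the rank of the data [9, 10]. For the related problem of Bayesian experimental design, Dereziński, Liang and Mahoney [11] round a relaxation with a loss controlled by an effective dimension. These are the closest earlier guarantees in form. Theorem 3 shows how near the unmodified greedy method comes to an overhead of order $D$, for general smooth losses and without solving a relaxation.

**Random features:** Sampling about $D\log D$ features by leverage scores suffices for kernel ridge regression [12, 13]. Those methods reweight the features, which changes the penalty on the original coefficients. We keep the objective fixed and compare with its best $k$-sparse value.

**Determinant arguments:** Splitting a triangular greedy matrix into a leading and a trailing part is an idea of DeVore, Petrova and Wojtaszczyk [14], developed for reduced bases. Li and Siegel [15] use volumes to bound the orthogonal greedy algorithm, and the case $h=\lambda=0$ of (1) is in the spirit of their result. Log-determinants also control sequential kernel algorithms [16]. Epperly [17] gives bounds for randomly pivoted Cholesky that do not depend on the leading eigenvalues. The warm start below uses the classical exchange method for large volumes [18]. To our knowledge, the removal of the leading eigenvalues for MFGA and the matching lower bound are new.

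## 5 Comparison of Selection Rules

Our comparisons are worst-case results, and we report no numerical experiments.

**Benchmark algorithms:** Each of the following keeps the objective $F$ and the refitting step.

1. **Normalized selection** maximizes $|\nabla_jF|/\|z_j\|$.
2. **Forward selection** adds the feature that most decreases $F$ after refitting.
3. **Warm-started MFGA** runs Algorithm 1 from a nonempty set $S_0$, with $\theta^{(0)}$ the minimizer on $S_0$.

**Comparison with normalized and forward selection:** Both rules look like improvements on MFGA, but both lose its guarantee.

**Proposition 6.** For every $n\ge2$ there is a ridge regression problem with two samples, and hence $D_\lambda<2$, on which MFGA attains $F_2$ in two iterations. On the same problem, normalized selection and forward selection both remain above $F_2$ after $n$ iterations.

**Comparison with a warm start:** Let $H=I+\frac\beta\lambda Z^\top Z$, with principal submatrices $H_S$. Call $S$ *stable* if no exchange of one element of $S$ for an outside element more than doubles $\det H_S$. Since $1\le\det H_S\le\det H$, a stable set of any given size is reached in at most $\log_2\det H$ exchanges. This search does not use the labels.

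**Proposition 7.** Let Assumption 1 hold, let $\lambda>0$, and let $D\ge D_\lambda$ be an integer with $2D\le M_0$. Started from a stable set of size $2D$, MFGA reaches a value at most $F_k$ within $16k$ iterations.

| Rule | Worst-case number of features needed to match $F_k$ |
|---|---|
| MFGA | $\Theta(\Phi(k,D))$ |
| Normalized selection | unbounded, even for $k=D=2$ |
| Forward selection | unbounded, even for $k=D=2$ |
| Warm-started MFGA | at most $16k+2D$ |

## Supplementary Material

Write $\theta_s=\theta^{(s-1)}$ for the iterate before iteration $s$. It is supported in $S_{s-1}$, and $\nabla F(\theta_s)$ vanishes on $S_{s-1}$. The gaps $\Delta_s$ are nonincreasing.

### Proof of Lemma 1

The function $F$ is $\lambda$-strongly convex, so
$$
\Delta_s\le\langle\nabla F(\theta_s),\theta_s-\bar\theta\rangle-\frac\lambda2\|\theta_s-\bar\theta\|^2
\le\sum_{j\notin S_{s-1}}\left(g_s|\bar\theta_j|-\frac\lambda2\bar\theta_j^2\right)\le\Psi(g_s),
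$$
where
$$
\Psi(g)=\sum_j\left(g|\bar\theta_j|-\frac\lambda2\bar\theta_j^2\right)_+ .
$$
Since $\Delta_s\ge\epsilon>0$, we have $g_s>0$ and $\bar\theta\ne0$.

The function $\Psi$ is continuous and piecewise linear. It vanishes up to some point of $[0,\infty)$ and then increases strictly to infinity. Let $\Gamma$ be its inverse on $(0,\infty)$. For $0<u\le\Delta_s$ we have $\Gamma(u)\le g_s$. The sum in the lemma is therefore at most
$$
\int_\epsilon^\infty\frac{2\,du}{\Gamma(u)^2}
=\int_{\Gamma(\epsilon)}^\infty\frac{2\Psi'(g)}{g^2}\,dg
=\sum_{j:\,\bar\theta_j\neq0}\frac{2|\bar\theta_j|}{\max\{\Gamma(\epsilon),\ \lambda|\bar\theta_j|/2\}} .
$$
Here we used $\Psi'(g)=\sum_j|\bar\theta_j|\,\mathbf 1\{g>\lambda|\bar\theta_j|/2\}$ almost everywhere.

Each of the at most $k$ terms is at most $4/\lambda$. Also, $\Psi(g)\le g\|\bar\theta\|_1$ gives $\Gamma(\epsilon)\ge\epsilon/\|\bar\theta\|_1$, so the sum is at most $2\|\bar\theta\|_1^2/\epsilon$. ∎

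The remaining proofs use three standard facts.

**Fact A** [19, Theorem 2.1.5]. If $\mathcal L$ is convex and $\beta$-smooth on $\mathbb R^N$, then
$$
\mathcal L(z)-\mathcal L(z')-\langle\nabla\mathcal L(z'),z-z'\rangle\ge\frac1{2\beta}\|\nabla\mathcal L(z)-\nabla\mathcal L(z')\|^2 .
$$

**Fact B** [20]. If $u$ is uniform on the unit sphere of an $n$-dimensional subspace and $\|w\|\le1$, then $\Pr(|\langle u,w\rangle|>t)\le2e^{-nt^2/2}$.

**Fact C** (symmetrization, contraction and bounded differences; see [21]). Let Assumptions 2 and 3 hold, and put $E(\theta)=(R-\widehat R)(\theta)-(R-\widehat R)(0)$. For each $\rho>0$, with probability at least $1-\delta$,
$$
\sup_{\|\theta\|\le\rho}|E(\theta)|\le\frac{GB\rho}{\sqrt N}\left(4+\sqrt{2\log(1/\delta)}\right).
$$

### Proof of Theorem 2

*Step 1: factoring the gradients.* We have $\widehat R(\theta)=\mathcal L(Z\theta)$, where $\mathcal L(z)=\frac1N\sum_nL(\sqrt N z_n,y_n)$ is convex and $\beta$-smooth. Put
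$$
A=\begin{pmatrix}\sqrt\beta\,Z\\ \sqrt\lambda\,I\end{pmatrix},\qquad
w_s=\begin{pmatrix}\nabla\mathcal L(Z\theta_s)/\sqrt\beta\\ \sqrt\lambda\,\theta_s\end{pmatrix},
$$
so that $\nabla F(\theta_s)=A^\top w_s$.

For $s<t$, the vector $\theta_s-\theta_t$ is supported in $S_{t-1}$, and hence $\langle\nabla F(\theta_t),\theta_s-\theta_t\rangle=0$. Applying Fact A and expanding the quadratic penalty around $\theta_t$ gives
$$
\|w_s-w_t\|^2\le2(\Delta_s-\Delta_t).\tag{2}
$$

*Step 2: a triangular matrix.* Since each $g_s$ is positive, $J_1,\dots,J_M$ are distinct. Let $A_S$ consist of these columns of $A$, in this order. Define the $M\times M$ matrix
$$
U_{st}=\nabla_{J_t}F(\theta_s)/g_s .
$$
Its row $s$ is $w_s^\top A_S/g_s$. Refitting gives $U_{st}=0$ for $t<s$, and the selection rule gives $|U_{st}|\le|U_{ss}|=1$. Consequently
$$
|\det U|=1,\qquad\|U\|_F^2\le M^2 .
$$
The last refit also gives $w_{M+1}^\top A_S=0$.

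*Step 3: splitting the determinant.* Let $[O_1\ O_2]$ be an orthogonal matrix of eigenvectors of $A_S^\top A_S=\lambda I+\beta Z_{S_M}^\top Z_{S_M}$, where $O_1$ corresponds to the $h$ largest eigenvalues. Expand $\det[UO_1\ \ UO_2]$ along its first $h$ columns and apply the Cauchy–Schwarz inequality. With subscripts selecting rows, we get
$$
1\le\Bigg(\sum_{|\mathcal I|=h}\det\big((UO_1)_{\mathcal I}\big)^2\Bigg)\Bigg(\sum_{|\mathcal I|=h}\det\big((UO_2)_{[M]\setminus\mathcal I}\big)^2\Bigg).\tag{3}
$$
By Cauchy–Binet, the first sum equals $\det(O_1^\top U^\top UO_1)$. This matrix has trace at most $M^2$, so its determinant is at most $(M^2/h)^h$. For $h=0$ the sum is $1$.

For a term of the second sum, put $m=M-h$, write $[M]\setminus\mathcal I=\{s_1<\dots<s_m\}$, and set $s_{m+1}=M+1$. Take the factors $1/g_{s_i}$ out of the rows. Then, for $i=1,\dots,m-1$ in turn, subtract row $i+1$ from row $i$. Since $w_{M+1}^\top A_S=0$,
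$$
\det\big((UO_2)_{[M]\setminus\mathcal I}\big)=\frac{\det(Y^\top A_SO_2)}{\prod_ig_{s_i}},
$$
where $Y$ has columns $w_{s_i}-w_{s_{i+1}}$ for $i\in[m]$.

We now use $\det(Y^\top X)^2\le\det(Y^\top Y)\det(X^\top X)$ with $X=A_SO_2$, followed by Hadamard's inequality and (2):
$$
\det\big((UO_2)_{[M]\setminus\mathcal I}\big)^2
\le\prod_{i=1}^m\frac{2(\Delta_{s_i}-\Delta_{s_{i+1}})}{g_{s_i}^2}\ \prod_{i>h}(\lambda+\beta\omega_i)
\le\left(\frac bm\right)^m\prod_{i>h}(\lambda+\beta\omega_i).
$$
The last step is Lemma 1 together with the arithmetic–geometric mean inequality. The second sum in (3) has $\binom Mh\le(eM/h)^h$ terms, and (1) follows. ∎

For $\lambda>0$, write $a_i=\beta\omega_i/\lambda$. Since $b\le4k/\lambda$, Theorem 2 shows that $F(\theta^{(M)})>F_k$ implies, for all $0\le h<M$,
$$
(M-h)\log\frac{M-h}{4k}\le h\log\frac{eM^3}{h^2}+\sum_{i>h}\log(1+a_i).\tag{4}
$$

### Proof of Theorem 3: upper bound

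Put $x=D\log D/k$. For $D\ge2$ we have $2+x\le D^2$, so $\Phi(k,D)\ge k+D/2$. Suppose that $F(\theta^{(M)})>F_k$ for some $M\ge c\,\Phi(k,D)$, where $c$ is a large absolute constant.

Take $h=2D\le M/2$. Since $\sum_ia_i/(1+a_i)\le D$, we have $a_i\le1$ for $i>h$. Therefore
$$
\sum_{i>h}\log(1+a_i)\le\sum_{i>h}\frac{2a_i}{1+a_i}\le2D .
$$
Inequality (4) gives
$$
\frac M2\log\frac M{8k}\le2D\log D+6D\log\frac MD+2D .
$$
We have $M/D\ge c/2$ and $M/k\ge c$. For large $c$, the last two terms total at most $M/4$, and $\log(M/8k)\ge1$. Hence
$$
M\log\frac M{8k}\le8D\log D .
$$
For large $c$ we also have
$$
\frac M{8k}\ge\frac c8\left(1+\frac x{\log(2+x)}\right)\ge\sqrt{2+x}.
$$
It follows that $M\le16D\log D/\log(2+x)$, which is a contradiction when $c>16$. ∎

### Proof of Theorem 3: lower bound

*Step 1: reduction to a quadratic model.* Given a matrix $V$ with columns $v_j\in\mathbb R^{D-1}$ and a vector $\xi$, let
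$$
q(\theta)=\tfrac12\theta^\top(I+V^\top V)\theta-\langle\xi,\theta\rangle .
$$
Suppose that Algorithm 1 applied to $q$ has a unique maximizer in each of its first $M$ iterations, and ends strictly above $q(\bar\theta)$ for some $k$-sparse $\bar\theta$. We claim that $M^\star(k,D)>M$.

Take $N=D$ and set all labels to $1$. For both losses, $\ell=L(\cdot,1)$ is infinitely differentiable, with $\ell'(0)\neq0$ and $\ell''(0)=\beta$. Let $u_0=(1,\dots,1)/\sqrt N$ and identify $\mathbb R^{D-1}$ with $u_0^\perp$. For $\eta>0$, let $Z$ have columns
$$
z_j=\sqrt{\lambda/\beta}\;v_j-\frac{\eta\lambda\xi_j}{\ell'(0)}\,u_0 .
$$
These are the features of the linear kernel when the inputs are the rows of $\sqrt NZ$. Clearly $D_\lambda\le N=D$.

We have $\nabla\mathcal L(z)=\ell'(0)u_0+\beta z+O(\|z\|^2)$. So, as $\eta\to0$, the functions
$$
q_\eta(\theta)=\frac{F(\eta\theta)-F(0)}{\lambda\eta^2}
$$
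and their gradients converge to $q$ and $\nabla q$, uniformly on bounded sets. All these functions are $1$-strongly convex, so their minimizers on each fixed support converge as well. The finitely many strict inequalities describing the run therefore persist for small $\eta$. The algorithm makes the same selections on $F$ as on $q_\eta$, which proves the claim.

Now fix such an $\eta$ and let $\lambda\to0$. The inputs tend to zero, while the problem in the variable $\sqrt\lambda\,\theta$ is unchanged. First-order Gaussian Taylor features differ from linear features by the factors $e^{-\|x_n\|^2/2}\to1$. The same continuity argument thus covers them too.

Taking $k$ features with $v_j=0$ and distinct positive $\xi_j$, and $M=k-1$, shows that $M^\star(k,D)\ge k$. This settles the case of bounded $D$. From now on, $D$ exceeds a large absolute constant.

*Step 2: a sequence of bases.* We construct decoy features that reuse almost the same space in several rounds. Each round is much larger in norm than the last, but its derivatives stay small until its turn comes. Set
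$$
x=\frac{D\log D}k,\qquad W=2+16x,\qquad r=\max\left\{1,\left\lfloor\frac{\log D}{2\log W}\right\rfloor\right\}.
$$
Then $r\le\log D$. If $r\ge2$, we also have $W^r\le\sqrt D$.

We define subspaces $\mathcal V_1\supset\dots\supset\mathcal V_r$, starting from $\mathcal V_1=\mathbb R^{D-1}$. Given $\mathcal V_i$, choose an ordered orthonormal basis of it, called *round $i$*. Cut this basis into consecutive groups of $r$ vectors, the last group possibly smaller. Let $\mathcal V_{i+1}$ be the subspace of $\mathcal V_i$ orthogonal to the sum of each group.

Since $\dim\mathcal V_{i+1}\ge(1-1/r)\dim\mathcal V_i-1$, for all $i\le r$ we have
$$
\dim\mathcal V_i\ge(D-1)/e-r\ge D/4 .
$$
The bases can be chosen so that
$$
|\langle u,u'\rangle|\le D^{-1/3}\qquad\text{for $u,u'$ in different rounds.}\tag{5}
$$
Indeed, given the earlier rounds, draw the next basis uniformly at random. By Fact B, it violates (5) with probability at most $2rD^2\exp(-D^{1/3}/8)<1$.

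List the vectors round by round as $u_1,\dots,u_M$, so that $rD/4\le M\le rD$. Let $i(s)$ be the round of $u_s$, and put
$$
v_s=\sqrt{(W-1)W^{i(s)-1}}\;u_s .
$$

*Step 3: the Cholesky factor.* Let $V=[v_1\cdots v_M]$ and $C_s=I+\sum_{t<s}v_tv_t^\top$. A completed round $i$ contributes to $C_s$ the projection onto $\mathcal V_i$, multiplied by $(W-1)W^{i-1}$. The vector $u_s$ lies in all these subspaces and is orthogonal to the earlier vectors of its own round. Hence
$$
C_su_s=W^{i(s)-1}u_s .
$$
By the Woodbury identity, eliminating the first $s-1$ coordinates from $I+V^\top V$ leaves a Schur complement with entries $\mathbf 1\{t=t'\}+v_t^\top C_s^{-1}v_{t'}$ for $t,t'\ge s$. Its $(s,s)$ entry is $W$. For $t>s$, its $(s,t)$ entry is $(W-1)W^{(i(t)-i(s))/2}\langle u_s,u_t\rangle$. Therefore
$$
I+V^\top V=W\,T^\top T,
$$
where $T$ is upper triangular with unit diagonal and
$$
T_{st}=(1-1/W)\,W^{(i(t)-i(s))/2}\langle u_s,u_t\rangle\qquad(t>s).
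$$
In particular, $T_{st}=0$ for distinct $s,t$ in the same round.

*Step 4: forcing the order of selection.* For $\gamma\in\mathbb R^M$, set $\xi=T^\top\gamma$. Then
$$
q(\theta)=\frac W2\left\|T\theta-\frac\gamma W\right\|^2-\frac{\|\gamma\|^2}{2W}.
$$
As $\theta$ ranges over the vectors supported in $[s-1]$, so does $T\theta$. At the minimizer on this support, we thus have
$$
-\nabla_tq=\gamma_t+\sum_{s'=s}^{t-1}\gamma_{s'}T_{s't}\qquad(t\ge s).\tag{6}
$$
First take $\gamma_s=2-i(s)/r\in[1,2)$. If $t$ is in the same round as $s$, then (6) equals $\gamma_t$.

Suppose instead that $i(t)>i(s)$, so that $r\ge2$. Indices $s'$ in the round of $t$ contribute nothing to the sum in (6). A complete group from an earlier round also contributes nothing, because $\gamma$ is constant on the group and $u_t$ is orthogonal to its sum. Only the group containing $s$ remains. By (5), its contribution has absolute value at most
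$$
2r\,W^{r/2}D^{-1/3}\le2rD^{-1/12}<1/r .
$$
Hence $|\nabla_tq|<\gamma_t+1/r\le\gamma_s$.

Now add $\zeta(M-s)$ to each $\gamma_s$, for a sufficiently small $\zeta>0$, and redefine $\xi=T^\top\gamma$. The inequalities across rounds remain strict, and still $\gamma_s\in[1,2)$. Within a round, (6) equals $\gamma_t$, which is now strictly decreasing in $t$. So coordinate $s$ is the unique maximizer at iteration $s$.

*Step 5: the comparator.* Append $k$ coordinates with $v_j=0$ and $\xi_j=1/2$. They do not interact with the others. Their derivatives have absolute value $1/2<\gamma_s$, so none is selected in the first $M$ iterations.

Setting these coordinates to $1/2$ and all others to zero gives a $k$-sparse vector with value $-k/8$. After $M$ iterations, the algorithm has value
$$
-\frac{\|\gamma\|^2}{2W}\ge-\frac{2rD}W\ge-\frac{2D\log D}W>-\frac k8 .
$$
By Step 1, $M^\star(k,D)>M\ge rD/4$. Finally, $r\ge\log D/(4\log W)$ and $\log W\le5\log(2+x)$, so
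$$
M^\star(k,D)>\frac{D\log D}{80\log(2+x)} .
$$
Together with $M^\star(k,D)\ge k$, this proves the lower bound. ∎

### Proof of Corollary 4

Suppose that $F(\theta^{(M)})>F_k$. We show that all three conditions fail. Since $u\log(u/v)\ge u-v$ for $u,v>0$, inequality (4) gives
$$
M\le4k+h+h\log\frac{eM^3}{h^2}+\sum_{i>h}\log(1+a_i).\tag{7}
$$

For condition 1, let $h$ be the number of $a_i$ exceeding $1$. Then
$$
h+\sum_{i>h}\log(1+a_i)\le\sum_i\min(1,a_i)\le2D_\lambda(S_M).
$$
If $h=M$, condition 1 already fails. Otherwise (7) gives $M\le4k+(4+6\log M)D_\lambda(S_M)$.

Condition 2 fails by (7) with $h=0$.

For condition 3, Assumption 2 gives $\sum_i\omega_i\le\|Z\|_F^2\le B^2$. By (4) with $h=0$ and the arithmetic–geometric mean inequality,
$$
\frac M{4k}\le1+\frac{\beta B^2}{\lambda M}.
$$
Thus $M(M-4k)\le4k\beta B^2/\lambda$, which implies $M\le4k+2B\sqrt{k\beta/\lambda}$.

For the last claim, Theorem 3 shows that $F(\theta^{(M)})>F_k$ forces $\log M=O(\log(k+D))$. Substituting this into the negation of condition 1 completes the proof. ∎

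### Proof of Theorem 5

Apply Fact C with radii $\rho_j=2^jGB/(\lambda\sqrt N)$ and failure probabilities $\delta2^{-j-1}$, for $j\ge0$. All these bounds hold together with probability at least $1-\delta$.

Given $\theta$, take the least $j$ with $\|\theta\|\le\rho_j$. Then
$$
|E(\theta)|-\frac\lambda2\|\theta\|^2\le\frac{G^2B^2}{\lambda N}\left[2^j\left(4+\sqrt{2\log(1/\delta)+2(j+1)}\right)-\frac{4^j}8\,\mathbf 1\{j\ge1\}\right].
$$
The bracket is $O(1+\log(1/\delta))$ uniformly in $j$. Let $\mathcal E$ denote the resulting bound on the right-hand side.

Put $\bar\theta=\theta^\star_{[k]}$. From $F(\theta^{(M)})\le F(\bar\theta)$ we obtain
$$
R(\theta^{(M)})-R(\bar\theta)\le\frac\lambda2\left(\|\bar\theta\|^2-\|\theta^{(M)}\|^2\right)+|E(\theta^{(M)})|+|E(\bar\theta)|\le\lambda C^2+2\mathcal E .
$$
With the stated $\lambda$, this is the estimation error. By Cauchy–Schwarz, $|f_{\bar\theta}(x)-f_{\theta^\star}(x)|\le B\|\bar\theta-\theta^\star\|$ for all $x$. Hence $R(\bar\theta)-R(\theta^\star)\le GB\|\bar\theta-\theta^\star\|$. ∎

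### Proof of Proposition 6

Let $F(\theta)=\frac12\|Z\theta-(1,0)^\top\|^2+\frac12\|\theta\|^2$. With $a=5\sqrt n$, let the columns of $Z$ be $z_1=(0,a)^\top$, $z_2=(2,a)^\top$ and $n$ copies of $(n^{-1/2},0)^\top$. Giving $z_1$ and $z_2$ the coefficients $-1/3$ and $1/3$ shows that $F_2\le1/6$.

If the active set consists of $s\le n$ copies, the residual is $(1,0)^\top/(1+s/n)$ and the objective is $1/(2(1+s/n))\ge1/4$. For $s<n$, the possible additions have the following effects:

- Another copy decreases the objective by at least $1/(8n)$.
- Adding $z_1$ changes nothing, since its derivative is zero.
- Adding $z_2$ with coefficient $t$ and refitting the copies decreases the objective by at most $2|t|-a^2t^2/2\le2/(25n)$.

So forward selection takes all $n$ copies first. Normalized selection does the same, because only the copies are parallel to the residual. Both end at $1/4>F_2$.

The same estimates show that every pair other than $\{z_1,z_2\}$ has value at least $1/4-2/(25n)>1/6$. MFGA first selects $z_2$, whose derivative has absolute value $2$, and gives it the coefficient $2/(5+a^2)$. The derivative for $z_1$ is then $2a^2/(5+a^2)>1$, while those of the copies are below $1$ in absolute value. So MFGA selects $z_1$ next and attains $F_2$. ∎

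### Proof of Proposition 7

Fix $j\notin S_0$ and let $S'=S_0\cup\{j\}$. For each $i\in S'$,
$$
(H_{S'}^{-1})_{ii}=\frac{\det H_{S'\setminus\{i\}}}{\det H_{S'}} .
$$
By stability, each of these entries is at most $2(H_{S'}^{-1})_{jj}$. Their sum is $|S'|-D_\lambda(S')\ge D+1$. Hence
$$
(H_{S'}^{-1})_{jj}\ge\frac{D+1}{2(2D+1)}>\frac14 .
$$

Suppose that $F(\theta^{(M)})>F_k$ for some $M\ge1$. The proof of Lemma 1 applies unchanged to the warm-started run, so $g_s>0$ and $J_s\notin S_0$. Smoothness gives
$$
F(\theta_s+v)\le F(\theta_s)+\langle\nabla F(\theta_s),v\rangle+\frac\lambda2v^\top Hv .
$$
Take $j=J_s$. On $S'$, the gradient vanishes except at $j$, where it has absolute value $g_s$. Minimizing the right-hand side over $v$ supported in $S'$ yields
$$
\Delta_s-\Delta_{s+1}\ge\frac{g_s^2}{2\lambda}(H_{S'}^{-1})_{jj}>\frac{g_s^2}{8\lambda}.
$$
Lemma 1 with $s_i=i$ now gives $M/(4\lambda)<4k/\lambda$, that is, $M<16k$. ∎
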